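# When Can Many Weak Experiments Correct the Winner's Curse?

Claude

*Autonomous unpublished manuscript*

## Abstract

Firms that run many A/B tests want to know which rule for launching treatments earns the most. Past winners look better than they are, and Chou et al. (2025) showed that rescaled cross-validation removes this bias if sample sizes are Poisson. We determine what sample sizes must look like for *any* method to succeed. We allow arbitrary rules and outcome distributions. We assume bounded rewards, a fixed number of arms, and sample sizes of a common order, drawn from a known law independently of outcomes. For every such design, one explicit formula gives both the minimax error of evaluating rules and the minimax regret of choosing among them, up to logarithmic factors.

If all $N$ experiments have $M$ units per arm and the rule uses them all, its return need not be identified even at $N=\infty$. The uncorrected plug-in estimator is then minimax, including the constant, as $M,N\to\infty$. Reserving $1\le\ell\le\sqrt M$ further units gives error $\min\{M^{-1/2},1/(\ell\sqrt N)\}$ up to logarithms, so a reserve of $\ell$ units can do the work of an ordinary holdout of $\ell^2$. With no reserve, the rate $(NM)^{-1/2}$ requires sample sizes as variable as Poisson ones, again up to logarithms.

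## 1 Introduction

An experimentation program produces a long record of tests and a long record of launches. A *decision rule* links the two. The simplest one is:

> `Launch the arm whose average reward is highest.`

Real rules add significance thresholds, proxy metrics, guardrails and covariate adjustment. A general method for comparing them should therefore accept any rule.

Chou et al. [1] propose to compare rules by the total true reward of the arms they would have launched in past experiments. The plug-in estimate of this return suffers from the winner's curse [2], which does not average out across experiments. Experiment splitting [3] avoids the curse but evaluates the rule at a smaller sample size. Chou et al. observe that, after a rescaling, this second bias vanishes if sample sizes are Poisson. They state a regret rate of $\sqrt{\log L/(NM_0)}$ for choosing among $L$ rules from $N$ experiments of mean size $M_0$.

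Is the Poisson assumption a convenience, or does evaluation depend on it? We show that for arbitrary rules some variation or slack in sample size is necessary, and we measure how much. What matters is the number of units an experiment has to spare beyond the size at which the rule is evaluated. Information grows as the *square* of this number, and saturates when the number reaches the square root of the sample size. Theorem 2.1 turns this into a formula. For a single rule, bounded rewards and a fixed number of arms, it gives the following minimax errors up to logarithms.

| Design | Minimax error |
|---|---|
| Fixed size $M$, all units used by the rule | $M^{-1/2}$ |
| Fixed size $M$, plus a reserve of $\ell\le\sqrt M$ | $(M+N\ell^2)^{-1/2}$ |
| Constant plus Poisson of variance $s^2\ge1$, with mean $M_0$ | $(M_0+Ns^2)^{-1/2}$ |
| Uniform on $s\le\sqrt M$ consecutive sizes starting at $M$ | $M^{-1/2}\min\{1,\ s^{-1}+(M/(Ns^2))^{1/3}\}$ |

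Our results relate to work on correcting the winner's curse for particular rules [4, 5]. The closest minimax theory is that of Chen et al. [6], who obtain nearly parametric rates for threshold rules applied to Gaussian estimates, with extensions to approximately Gaussian and count data. Shah and Li [7] prove that the value of a best-of-$N$ selector has no exactly unbiased estimator when selection uses all available scores. That leaves room for estimators with negligible bias. We show that, over arbitrary rules at a large fixed size, no constant fraction of the worst-case error can be removed.

They also relate to limits on evaluating learning algorithms. Luo and Barber [8] treat tests that may only query the algorithm. Gastpar et al. [9] treat overparameterized learning, and Nachum et al. [10] give lower bounds for cross-validation. These works concern one data set. Our lower bounds allow every estimator, full knowledge of the rule and any number of experiments, and they need only two arms.

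Several tools are borrowed. Writing optimism as a derivative goes back to Stein [11], Ye [12] and Efron [13], and we differentiate with a formula of M. Riesz [14]. Our hard instances use Shamir's secret sharing [15], in the spirit of ad hoc private simultaneous messages [16]. Cryptographic masking has been used for other lower bounds on generalization [17].

The paper proceeds as follows:

- Section 2 defines the problem and states the main theorem.
- Section 3 gives an estimator and proves the upper bound.
- Section 4 presents a closed-form example in which a good proxy cannot be told from a bad one.
- Section 5 proves non-identification at fixed size, and then the general lower bound.
- Section 6 applies the formula to common designs.

## 2 Framework and Notation

There are $N$ independent experiments, each with $K\ge2$ independent arms. Units in arm $k$ of experiment $i$ are i.i.d. draws $(Y,S)$ from an unknown law $P_{ik}$. The reward $Y\in[0,1]$ has mean $R_{ik}$, and $S$ holds one or more further real-valued metrics. The laws $P=(P_{ik})$ are otherwise arbitrary.

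A *design* is a known law for a pair of integers $1\le M\le n$. Experiment $i$ draws $(M_i,n_i)$ from it, independently of outcomes. The analyst sees $M_i$ and $n_i$ units per arm. The decision uses the first $M_i$ units per arm, written $\mathbf O^i$. The setting of [1] has $M=n$, while $n>M$ describes a reserve. We assume that sizes have a common order:

$$M_0:=\mathbb E[n]<\infty,\qquad \mathbb E[1/M]\le 4/M_0. \tag{A}$$

A rule $D$ is any measurable map from samples to arms. Following [1], its return is

$$\Gamma(D)=\frac1N\sum_{i=1}^N R_{iD(\mathbf O^i)}.$$

The minimax error and minimax regret for $L$ candidate rules are

$$\mathcal E_L=\sup_{|\mathcal D|\le L}\ \inf_{\hat\Gamma}\ \sup_P\ \mathbb E\max_{D\in\mathcal D}|\hat\Gamma(D)-\Gamma(D)|,$$

$$\mathcal R_L=\sup_{|\mathcal D|\le L}\ \inf_{\hat D}\ \sup_P\ \mathbb E\Big[\max_{D\in\mathcal D}\Gamma(D)-\Gamma(\hat D)\Big].$$

The estimator $\hat\Gamma$ and the choice $\hat D\in\mathcal D$ may be randomized and tailored to $\mathcal D$. Clearly $\mathcal R_L\le2\mathcal E_L$. Also $\mathcal E_1\le\mathcal E_2\le2\mathcal E_1$, so results for $L=2$ cover a single rule.

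For $L\ge2$, let $\nu=N/\log L$. For each integer $m\ge1$, define the number of usable spare units and its second moment:

$$\ell_m=\min\{(n-m)_+,\lfloor\sqrt m\rfloor\},\qquad I(m)=\mathbb E[\ell_m^2].$$

The rate of the design is

$$\rho=\sum_m\Pr(M=m)\,r(m),\qquad r(m)=\frac1{\sqrt{m+\nu I(m)}}.$$

Throughout, $c$ and $C$ are positive absolute constants whose values may change. Statements involving $\nu$ assume (A) and $\nu\ge8$.

**Theorem 2.1.** *For every design satisfying (A), every $L\ge2$ and every $N\ge8\log L$,*

$$\frac{c\,\rho}{\log^{3/2}(\nu M_0)}\ \le\ \mathcal R_L\ \le\ 2\mathcal E_L\ \le\ CK\rho\log\nu .$$

We record two facts for later use. First, $I(m)\le m$, so Jensen's inequality gives

$$\rho\ge(2\nu M_0)^{-1/2}. \tag{1}$$

Second, suppose the vectors $(X_i(D))_{D\in\mathcal D}$ are independent across $i$, with $\mathbb E\max_DX_i(D)^2\le v^2$ and $|\mathcal D|\le L$. Symmetrization and the maximal inequality for Rademacher sums give

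$$\mathbb E\max_D\Big|\frac1N\sum_i\big(X_i(D)-\mathbb EX_i(D)\big)\Big|\le2v\sqrt{\frac{2\log(2L)}N}\le\frac{4v}{\sqrt\nu}. \tag{2}$$

## 3 Proposed Methodology

Let $\bar Y_{ik}$ be the mean reward of arm $k$ in $\mathbf O^i$. The plug-in estimator is

$$\hat\Gamma^{naive}(D)=\frac1N\sum_i\bar Y_{iD(\mathbf O^i)}.$$

Its bias in experiment $i$ at size $m$ is

$$b_i(m)=\sum_k\mathbb E\big[(\bar Y_{ik}-R_{ik})\mathbf 1\{D(\mathbf O^i)=k\}\mid M_i=m\big].$$

Since rewards lie in $[0,1]$,

$$b_i(m)^2\le\mathbb E\big[\max_k(\bar Y_{ik}-R_{ik})^2\mid M_i=m\big]\le K/(4m). \tag{3}$$

A holdout of $\ell$ units estimates $b_i(m)$ with noise of order $\ell^{-1/2}$. We use the spare units differently. They let us discard a few units with low rewards, or a few with high rewards, and still give the rule exactly $m$ units. The response of the rule to this tilt reveals $b_i(m)$.

For an integer $q\ge1$ and $u=1,\dots,2q$, set

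$$\phi_u=\frac{(2u-1)\pi}{2q},\qquad w_u=\frac{(-1)^{u+1}}{4q\sin^2(\phi_u/2)}.$$

Riesz's formula [14] states that $\sum_u|w_u|=q$ and that $T'(0)=\sum_uw_uT(\phi_u)$ for every trigonometric polynomial $T$ of degree at most $q$. Hence every algebraic polynomial $f$ of degree at most $q$ satisfies

$$\tau f'(0)=\sum_uw_uf(\tau\sin\phi_u). \tag{4}$$

> **Tilting Algorithm.** The inputs are $q$ and the first $m+\ell$ units per arm of experiment $i$, where $1\le\ell\le\sqrt m$.
>
> - If $\ell\le q$, apply $D$ to the first $m$ units. Return as $\hat b_i(m,\ell)$ the chosen arm's mean on those units minus its mean on the other $\ell$.
> - Otherwise put $\tau=\ell/(32m)$. For each arm $k$ and each $u$, with $t=\tau\sin\phi_u$:
>   - Keep each unit of arm $k$ independently with probability $\{1+t(2Y-1)\}/(1+|t|)$.
>   - If fewer than $m$ are kept, set $A_{ku}=0$.
>   - Otherwise apply $D$ to the first $m$ kept units of arm $k$ and the first $m$ units of the other arms. Let $A_{ku}$ indicate that it chooses $k$.
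>
>   Return $\hat b_i(m,\ell)=\dfrac{16}{\ell}\sum_{k,u}w_uA_{ku}$.

**Lemma 3.1.** *We always have $|\hat b_i(m,\ell)|\le16Kq/\ell$. The estimate is unbiased if $\ell\le q$, and otherwise*

$$|\mathbb E\hat b_i(m,\ell)-b_i(m)|\le\frac{16Kq}{\ell}\Big\{2\Big(\frac{\ell}{16\sqrt m}\Big)^{q+1}+e^{-\ell}\Big\}\le\frac{32Kq\,e^{-q}}{\ell}.$$

*Proof.* Only the bias for $\ell>q$ needs an argument. Fix arm $k$, and write $v=2Y-1$ and $\bar v=\mathbb Ev$. If the arm had infinitely many units, the kept ones would be i.i.d. with density $(1+tv)/(1+t\bar v)$ relative to $P_{ik}$. The rule would then choose $k$ with probability

$$G_k(t)=\mathbb E\Big[\mathbf 1\{D=k\}\prod_{j=1}^m\frac{1+tv_j}{1+t\bar v}\Big].$$

Differentiating gives $\sum_kG_k'(0)=2m\,b_i(m)$.

The function $G_k$ is analytic for complex $|t|<1$. Each factor equals $1+z(v_j-\bar v)$ with $z=t/(1+t\bar v)$. If $|t|\le1/(2\sqrt m)$, then $|z|^2\le1/m$, so each factor has mean squared modulus at most $1+1/m$. Thus $|G_k(t)|\le\sqrt e$ on that disc. Put $\omega=\ell/(16\sqrt m)\le1/16$. By Cauchy's estimates, for $|t|\le\tau$ the Taylor polynomial of degree $q$ differs from $G_k(t)$ by at most

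$$\sqrt e\,\omega^{q+1}/(1-\omega)\le2\omega^{q+1}.$$

The algorithm departs from the infinite version only if it rejects at least $\ell+1$ of its $m+\ell\le2m$ units. Each is rejected with probability at most $2\tau$, so this event has probability at most

$$\binom{2m}{\ell+1}(2\tau)^{\ell+1}\le(e/8)^{\ell+1}\le e^{-\ell}.$$

Apply (4) to the Taylor polynomials, using $2m\tau=\ell/16$ and $\sum_u|w_u|=q$. ∎

We now pool across experiments. Take $q=\lceil\log\nu\rceil$, and correct only the sizes in $\mathcal G=\{m:\nu I(m)\ge q^2m\}$. Writing $\ell_{im}$ for the value of $\ell_m$ in experiment $i$, define

$$\hat\Gamma^{tilt}=\hat\Gamma^{naive}-\frac1N\sum_i\hat B_i,\qquad \hat B_i=\sum_{m\in\mathcal G,\ m<n_i}\Pr(M=m)\frac{\ell_{im}^2}{I(m)}\,\hat b_i(m,\ell_{im}).$$

The next result is the upper bound of Theorem 2.1.

**Theorem 3.2.** *For any $L$ rules and any $P$,*

$$\mathbb E\max_D|\hat\Gamma^{tilt}(D)-\Gamma(D)|\le CK\Big[\frac1{\sqrt{\nu M_0}}+\mathbb E\min\Big\{\frac1{\sqrt M},\frac q{\sqrt{\nu I(M)}}\Big\}\Big]\le CK\rho\log\nu.$$

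*Proof.* We bound two fluctuations and the bias.

By (2), (3) and (A), the centered version of $\hat\Gamma^{naive}-\Gamma$ contributes at most $4\sqrt{K/(\nu M_0)}$.

By Lemma 3.1,

$$\max_D|\hat B_i|\le16Kq\sum_{m\in\mathcal G}\Pr(M=m)\,\ell_{im}/I(m).$$

Minkowski's inequality and (2) show that the centered correction contributes at most $64Kq\sum_{m\in\mathcal G}\Pr(M=m)/\sqrt{\nu I(m)}$.

The plug-in bias in experiment $i$ is $\sum_m\Pr(M=m)b_i(m)$. For $m\notin\mathcal G$ we bound $b_i(m)$ by (3). For $m\in\mathcal G$, the weight $\ell_{im}^2/I(m)$ has mean one and is independent of outcomes. The bias remaining at size $m$ is therefore at most

$$32Kq\,e^{-q}\,\mathbb E[\ell_m]/I(m)\le32Kq/\sqrt{\nu I(m)}.$$

Summing proves the first inequality. The second follows from (1), since the minimum is at most $\sqrt2\,q\,r(M)$. ∎

## 4 Example: A Proxy Metric That Cannot Be Evaluated

When no experiment has spare units, $\hat\Gamma^{tilt}$ makes no correction at all. This section shows why that can be optimal. Here only, we use Gaussian rewards to obtain closed forms.

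### 4.1 Setup

Fix $M=n\ge2$. Let $\mathcal P_G$ be the model in which $Y\sim\mathcal N(R_{ik},1)$ and a scalar proxy $S$ has an arbitrary law given $Y$. The rule $D^\dagger$ regresses $S$ on a polynomial of degree $M-1$ in $Y$ within each arm. It launches the arm with the largest coefficient of $Y^{M-1}$, which we call $W_{ik}$.

Let $\kappa_K$ be the expected maximum of $K$ independent standard normals.

### 4.2 Closed-Form Analysis

**Proposition 4.1.** *For every $N\ge1$, with $\Gamma=\Gamma(D^\dagger)$,*

$$\frac{\kappa_K}{\sqrt M}\le\inf_{\hat\Gamma}\sup_{\mathcal P_G}\mathbb E|\hat\Gamma-\Gamma|\le\sup_{\mathcal P_G}\mathbb E|\hat\Gamma^{naive}-\Gamma|\le\frac{\kappa_K+\sqrt{K/N}}{\sqrt M}.$$

*Proof.* The plug-in error in one experiment lies between the smallest and largest of the $\bar Y_{ik}-R_{ik}$. Its mean is thus at most $\kappa_K/\sqrt M$ in absolute value, and its variance is at most $K/M$. This proves the upper bound.

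For the lower bound, fix $A,\lambda>0$ and put $\alpha=MA/(1+MA)$. Independently for each arm of each experiment, draw $R\sim\mathcal N(0,A)$ and a polynomial $f$ of degree at most $M-2$ with i.i.d. standard normal coefficients. In world $\sigma\in\{+1,-1\}$, let

$$S=\sigma\Big(RY^{M-1}-\frac\alpha MY^M\Big)+\lambda f(Y).$$

The regression interpolates the data. The interpolant of $y^M$ is $y^M-\prod_j(y-Y_j)$, whose leading coefficient is $M\bar Y$. Hence

$$W=\sigma(R-\alpha\bar Y).$$

Since $\alpha\bar Y$ is the posterior mean of $R$, in both worlds $W\sim\mathcal N(0,\alpha/M)$ independently of the rewards.

The data are equivalent to the rewards, the $W$'s and the lower coefficients. Given the rewards and $W$'s, the lower coefficients are Gaussian with covariance $\lambda^2$ times the identity, and their mean does not depend on $\lambda$. The total variation distance $\delta_\lambda$ between their two conditional laws therefore tends to zero as $\lambda\to\infty$.

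Put $\overline W=N^{-1}\sum_i\max_kW_{ik}$. In world $\sigma$,

$$\Gamma=\alpha\hat\Gamma^{naive}+\sigma\overline W.$$

The two Bayes risks of any estimator thus sum to at least $2\mathbb E[|\overline W|(1-\delta_\lambda)]$. By dominated convergence, this tends to $2\mathbb E|\overline W|\ge2\kappa_K\sqrt{\alpha/M}$. Let $A\to\infty$. ∎

The opposite limit describes very weak experiments. As $A\to0$, the term $\alpha\bar Y$ becomes negligible relative to $R$. With probability tending to one, $D^\dagger$ then launches the best arm in one world and the worst arm in the other. Yet for any $N$, a large $\lambda$ makes the two worlds nearly indistinguishable.

## 5 Limits of Every Method

### 5.1 Setup

We return to bounded rewards. Our first tool lets a fixed, known rule consult a table that is hidden in the outcome distribution.

Fix $m\ge1$, a prime $p$, a mean $\theta$ and a table $F:\{0,\dots,m\}\to\mathbb F_p$. Independently for each $x$, draw polynomials $f_{x,1}$ and $f_{x,0}$ over $\mathbb F_p$, uniformly subject to

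$$\deg f_{x,1}<x,\qquad\deg f_{x,0}<m-x,\qquad f_{x,1}(0)+f_{x,0}(0)=F(x).$$

A polynomial of negative degree is zero. These polynomials define an arm law, which we say *seals* $F$. A unit has reward $Y\sim\mathrm{Bernoulli}(\theta)$ and an independent tag $T$, uniform on $\mathbb F_p\setminus\{0\}$. Its proxy $S$ is an integer encoding $T$ and the shares $(f_{x,Y}(T))_{x=0}^m$. Several tables can be sealed in one proxy by using independent polynomials.

**Lemma 5.1.** *(i) Any $m$ units with distinct tags and total reward $x$ determine $F(x)$.*

*(ii) Take $n$ units with total reward $X$. Given $\theta$, $F$, the rewards and the tags, the law of the shares depends on $(\theta,F)$ only through the restriction of $F$ to*

$$\mathcal X=\{x\in\{0,\dots,m\}:X-(n-m)\le x\le X\}.$$

*Proof.* For (i), interpolate the two polynomials. For (ii), suppose $x>X$. Generate $f_{x,0}$ first, and let the constraint fix the constant term of $f_{x,1}$. At most $x-1$ values of $f_{x,1}$ are seen, all at nonzero points. Its other $x-1$ coefficients are uniform, so these values are jointly uniform whatever the constant term. The law of the shares indexed by $x$ is thus free of $F(x)$. The case $m-x>n-X$ is symmetric. ∎

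Our second tool replaces the Gaussian residual of Section 4. Let $\theta\sim\mathrm{Beta}(a,a)$ for an integer $a\ge1$. After $x$ successes in $n$ units, the posterior distribution function is

$$H_{n,x}(\theta)=\Pr\{\mathrm{Bin}(2a+n-1,\theta)\ge a+x\}. \tag{5}$$

By the probability integral transform, $H_{n,X}(\theta)$ is uniform on $(0,1)$ and independent of the $n$ rewards. We write $Q_{n,x}$ for the inverse of $H_{n,x}$.

### 5.2 Fixed Sample Sizes

**Theorem 5.2.** *Let $M=n$ be constant. Below, $K$ is fixed and $o(1)$ refers to $M\to\infty$, uniformly in $N\ge1$.*

*(a) For each $M$ there are a rule and two priors on the arm laws with the following properties. The data of an experiment have exactly the same distribution under both priors. The expected rewards $\gamma_+>\gamma_-$ of the launched arm satisfy*

$$\gamma_+-\gamma_-=(\kappa_K+o(1))/\sqrt M.$$

*(b) The plug-in estimator is asymptotically minimax as $M,N\to\infty$:*

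$$\frac{\kappa_K-o(1)}{2\sqrt M}\le\mathcal E_1\le\sup_{D,P}\mathbb E|\hat\Gamma^{naive}(D)-\Gamma(D)|\le\frac{\kappa_K+o(1)+\sqrt{K/N}}{2\sqrt M}.$$

*Proof.* (a) Take $m=M$ and $a=\lceil\sqrt M\rceil$. Each arm independently draws $\theta\sim\mathrm{Beta}(a,a)$. Under the two priors it seals, respectively,

$$F^+(x)=\lfloor pH_{M,x}(\theta)\rfloor,\qquad F^-(x)=p-1-F^+(x).$$

The rule decodes $F(X)$ in each arm and launches the arm with the largest value. It launches arm 1 if there is a tie or if tags collide within an arm.

Here $\mathcal X=\{X\}$. Under either prior, $F(X)$ is uniform and independent of the rewards and tags. By Lemma 5.1(ii), the two data distributions coincide.

As $p\to\infty$, the probabilities of ties and collisions vanish. The rule then picks the arm with the largest $H_{M,X}(\theta)$ under one prior and the smallest under the other. Hence

$$\gamma_+-\gamma_-\to\mathbb E\big[Q_{M,X}(U_{\max})-Q_{M,X}(U_{\min})\big]>0,$$

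where $U_{\max}$ and $U_{\min}$ are the extremes of $K$ independent uniforms, independent of $X$. This is the expected range of $K$ posterior draws.

As $M\to\infty$, we have $X/M\to1/2$ in probability. Whenever $x/M\to1/2$, the Beta posterior, centered and multiplied by $2\sqrt M$, converges weakly to $\mathcal N(0,1)$. Its variance after scaling is at most one for every $x$. By uniform integrability, $2\sqrt M$ times the expected range tends to $2\kappa_K$. Choosing $p$ large enough for each $M$ proves (a).

(b) Draw the $N$ experiments independently from either prior. We may assume $\hat\Gamma\in[0,1]$. It has the same mean under both priors, so its two Bayes risks sum to at least $\gamma_+-\gamma_-$. This gives the lower bound.

By (3), the standard deviation of $\hat\Gamma^{naive}-\Gamma$ is at most $\sqrt{K/(4NM)}$. Its absolute bias is at most the largest value of $\mathbb E\max_k\pm(\bar Y_{ik}-R_{ik})$ over $i$ and the sign. Take any sequence of arm laws with $M\to\infty$, and pass to a subsequence along which the variances converge. By Lindeberg's theorem, the variables $2\sqrt M(\bar Y_k-R_k)$ converge to independent centered normals with variances at most one. Their second moments are bounded, so the expected maxima converge too. Jensen's inequality bounds the limit by $\kappa_K$. ∎

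By part (a), even an infinite record of experiments need not identify the return. The limiting error $\kappa_K/(2\sqrt M)$ in part (b) is the full winner's curse from picking the best of $K$ fair coins.

### 5.3 General Designs

In this subsection, every arm except arm 2 has constant reward $1/2$. "Launch" means choosing arm 2, and otherwise a rule chooses arm 1.

We use the following form of Fano's inequality. For laws $\mathbb P_0,\dots,\mathbb P_L$ and any guess $\hat\jmath\in\{1,\dots,L\}$,

$$\max_j\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\tfrac1{10}\log L\quad\Longrightarrow\quad\frac1L\sum_{j=1}^L\mathbb P_j(\hat\jmath\ne j)\ge\frac14. \tag{6}$$

To see this, take $j$ uniform and apply the Donsker–Varadhan inequality to $\log(L+1)\mathbf 1\{\hat\jmath=j\}$. It bounds the success probability by $1/10+\log2/\log3<3/4$.

**Lemma 5.3.** $\mathcal R_L\ge c(\nu M_0)^{-1/2}$.

*Proof.* Since $L\le e^{N/8}$, the Gilbert–Varshamov bound gives $z^1,\dots,z^L\in\{\pm1\}^N$ at pairwise Hamming distance at least $N/4$. Let the proxy in experiment $i$ be a constant encoding $(z_i^j)_j$. Rule $j$ launches when $z_i^j=1$.

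Put $\delta=(40\nu M_0)^{-1/2}$. Rewards in arm 2 are Bernoulli, with mean $1/2+\delta z_i^j$ in world $j$ and mean $1/2$ in world 0. Then $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le4\delta^2NM_0=\frac1{10}\log L$. A wrong choice loses at least $\delta/4$, so (6) applies. ∎

Spare units open a window $\mathcal X$ onto the sealed table, and its width varies across experiments. The next proof adds noise at every scale, so that no width reveals too much.

**Proposition 5.4.** *For every integer $m\ge M_0/16$,*

$$\mathcal R_L\ge c\,\frac{\Pr(M\ge m)\,r(m)}{\sqrt{\log(2m)}}.$$

*If $n$ is constant, the logarithm can be dropped.*

*Proof.* **Step 1: Signal.** Put $a=m+1$, and draw the mean of arm 2 as $\theta\sim\mathrm{Beta}(a,a)$. Then $\mathrm{Var}\,\theta\le1/(8m)$ and $\mathbb E[1/\{\theta(1-\theta)\}]\le6$.

Let $h(x)=H_{m,x}(\theta)$, extended to all integers $x$ by (5). Let $\beta$ be the largest atom of $\mathrm{Bin}(3m+1,\theta)$. The standard bound $\beta\le C/\sqrt{m\theta(1-\theta)}$ gives

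$$0\le h(x)-h(x+1)\le\beta,\qquad\mathbb E\beta^2\le C/m. \tag{7}$$

**Step 2: Noise.** Let $\eta$ be the sum of the following independent centered Gaussian processes on $\{0,\dots,m\}$:

- for each $B\in\{1,2,4,\dots\}$ with $B<2\sqrt m$, a stationary AR(1) process with variance one and coefficient $1-1/B$;
- a two-sided random walk with step variance $m^{-1/2}$, started at $\lfloor m/2\rfloor$ from a standard normal.

The number of components is $\Lambda\le C\log(2m)$.

**Step 3: Worlds and rules.** Fix $\epsilon\in(0,1]$. Each experiment independently draws $\theta$, copies $\eta_1,\dots,\eta_L$ of $\eta$, and uniforms $U_1,\dots,U_L$. In world 0, set

$$W_j(x)=\eta_j(x)+\epsilon(U_j-\tfrac12),\qquad j=1,\dots,L.$$

World $j$ changes only $W_j$, replacing $U_j$ by $h(x)$. Arm 2 seals the $L$ tables $F_j(x)=\mathbf 1\{W_j(x)>0\}$.

Let $\mathcal A$ be the event that $M\ge m$ and the first $M$ units of arm 2 have distinct tags. Choose $p$ so large that $\Pr(\mathcal A)\ge\Pr(M\ge m)/2$. On $\mathcal A$, let $X'$ be the total reward of the $m$ among these units with the smallest tags. Rule $D_j$ launches exactly when $\mathcal A$ holds and $F_j(X')=1$. It is a function of the data by Lemma 5.1(i).

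**Step 4: Returns.** Work in world $j$. Given $\mathcal A$ and $\theta$, any rule other than $D_j$ launches with probability $1/2$, so its expected return is $1/2$.

Write $1/2+g$ for the expected return of $D_j$, and put $s(x)^2=\mathrm{Var}\,\eta(x)$. Given $\mathcal A$, the variable $V=h(X')$ is uniform and independent of $X'$, and $\theta=Q_{m,X'}(V)$. Given also $(X',V)$, the launch probability is $\Phi(\epsilon(V-\frac12)/s(X'))$. Using $\mathbb E\theta=1/2$ and pairing $v$ with $1-v$,

$$g=\Pr(\mathcal A)\,\mathbb E\int_{1/2}^1\big\{Q_{m,X'}(v)-Q_{m,X'}(1-v)\big\}\Big\{\Phi\Big(\frac{\epsilon(v-\frac12)}{s(X')}\Big)-\frac12\Big\}dv,$$

where $X'\mid\theta\sim\mathrm{Bin}(m,\theta)$. The integrand is nonnegative.

Each posterior is a Beta law with both parameters in $[m+1,2m+1]$, so it is log-concave with variance at least $c/m$. A log-concave density is bounded by the reciprocal of its standard deviation [18]. The first brace is therefore at least $c/\sqrt m$ for $v\ge3/4$. Also,

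$$\mathbb E\,s(X')^2\le\Lambda+m^{-1/2}\,\mathbb E\big|X'-\lfloor m/2\rfloor\big|\le\Lambda+2,$$

so $s(X')^2\le6\Lambda$ with probability at least $1/2$. Consequently,

$$g\ge c\,\epsilon\Pr(M\ge m)/\sqrt{m\Lambda}. \tag{8}$$

**Step 5: Information.** Compare worlds $j$ and 0 in one experiment. The tables other than $F_j$ are independent of everything else and have the same law in both worlds, so we can ignore them.

Let $X$ be the total reward of all $n$ units of arm 2, and let $U=H_{n,X}(\theta)$. Give the analyst the sizes, rewards and tags. Also give them $U$ in world $j$, or $U_j$ in world 0. So far the two laws agree. Finally, reveal $W_j$ on $\mathcal X$. By Lemma 5.1(ii), the actual data can be simulated from this information in the same way in both worlds.

In world $j$, the triple $(n,X,U)$ determines $\theta$. The two conditional laws of $W_j$ on $\mathcal X$ are thus Gaussian with a common covariance $\Sigma$. Their means differ by $\epsilon\Delta$, where $\Delta(x)=h(x)-U$. Hence the divergence is at most $\frac12\epsilon^2\,\mathbb E[\Delta^\top\Sigma^{-1}\Delta]$. Replacing $\Sigma$ by the covariance of a single component of $\eta$ can only increase this quadratic form.

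Condition on $d=n-m$. There are three cases.

*Case $d\le0$.* Either $\mathcal X$ is empty, or $\mathcal X=\{X\}$ and $\Delta(X)=0$. The form is zero.

*Case $1\le d\le\sqrt m$.* Adding $d$ trials raises a binomial count by at most $d$, so (5) gives $h(X)\le U\le h(X-d)$. Thus $|\Delta|\le d\beta$ on $\mathcal X$. Use the AR(1) component with $d\le B<2d$, whose innovations have variance at least $1/B$. Let $x_0=\min\mathcal X$. Summing over at most $d$ adjacent pairs in $\mathcal X$, the form is at most

$$\Delta(x_0)^2+B\sum_x\big\{\Delta(x+1)-\Delta(x)+\Delta(x)/B\big\}^2\le d^2\beta^2+4Bd\beta^2\le9d^2\beta^2.$$

*Case $d>\sqrt m$.* Enlarge $\mathcal X$ to $\{0,\dots,m\}$, which can only increase the form, and use the random walk. Since $h$ is monotone with values in $[0,1]$, the form is at most

$$\Delta(\lfloor m/2\rfloor)^2+\sqrt m\sum_x\{h(x+1)-h(x)\}^2\le1+\sqrt m\,\beta.$$

By (7), the expectation given $n$ is at most $C\ell_m^2/m$ in every case. Over $N$ experiments,

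$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le CN\epsilon^2I(m)/m.$$

**Step 6: Conclusion.** Take $\epsilon=c_0\sqrt m\,r(m)$ for a small absolute constant $c_0\le1$. Then $\epsilon\le1$, and the divergence is at most $\frac1{10}\log L$. In world $j$, choosing rule $\hat\jmath$ incurs regret at least

$$g\,\mathbf 1\{\hat\jmath\ne j\}-2\max_{j'}|\Gamma(D_{j'})-\mathbb E\Gamma(D_{j'})|.$$

Apply (6), and apply (2) with the envelope $|\theta-1/2|$. This gives $\mathcal R_L\ge g/4-C/\sqrt{\nu m}$. Since $m\ge M_0/16$, Lemma 5.3 bounds the last term by $C\mathcal R_L$. Therefore $g\le C\mathcal R_L$, and (8) proves the claim.

If $n$ is constant, Step 5 uses at most one component of $\eta$, so we may take $\Lambda=1$. ∎

*Proof of the lower bound in Theorem 2.1.* Put $t_0=(\nu M_0)^{-1/2}$, so that $t_0\le C\mathcal R_L$ by Lemma 5.3. We split $\rho$ into three ranges of $m$.

By (A) and Markov's inequality, $n\ge M\ge M_0/8$ with probability at least $1/2$. Hence $I(m)\ge\lfloor\sqrt m\rfloor^2/2\ge m/8$ for $m<M_0/16$, and

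$$\mathbb E[r(M);\,M<M_0/16]\le\sqrt{8\,\mathbb E[1/M]/\nu}\le6t_0. \tag{9}$$

For $m>\nu M_0$, we have $r(m)\le t_0$.

On the remaining range $\mathcal M=[M_0/16,\nu M_0]$, Proposition 5.4 gives

$$\Pr(M\ge m)\,r(m)\le\lambda:=C\mathcal R_L\sqrt{\log(\nu M_0)}.$$

Applying this to the smallest $m\in\mathcal M$ with $r(m)>t$, if there is one, gives $\Pr\{M\in\mathcal M,\ r(M)>t\}\le\lambda/t$. Since $r\le1$, integrating over $t$ yields

$$\mathbb E[r(M);\,M\in\mathcal M]\le t_0+\lambda\log(1/t_0).$$

The three ranges together give $\rho\le C\mathcal R_L\log^{3/2}(\nu M_0)$. ∎

## 6 Application to Common Designs

We first identify the designs under which more experiments eventually remove the error.

**Corollary 6.1.** *Fix $K$, $L\ge2$ and a design satisfying (A). Let $n_{\max}\le\infty$ be the supremum of the support of $n$. Each of $\mathcal E_L$ and $\mathcal R_L$ tends to zero as $N\to\infty$ if and only if $\Pr(M=n_{\max})=0$.*

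*Proof.* If the probability is zero, then $I(M)>0$ almost surely. The first bound of Theorem 3.2 then tends to zero by dominated convergence. Otherwise apply Proposition 5.4 at $m=n_{\max}$, where $r(m)=m^{-1/2}$ for all $N$. ∎

Next we find the value of a reserve.

**Corollary 6.2.** *Let $M$ and $n=M+\ell$ be constant, with $0\le\ell\le3M$. Then*

$$\rho\asymp\big(M+\nu\min\{\ell^2,M\}\big)^{-1/2}\qquad\text{and}\qquad\mathcal R_L\ge c\rho.$$

*If also $\log\nu\le\ell\le M^{1/2-\delta}$ and $\nu\le M^A$ for some $\delta,A>0$, then $\mathcal E_L\le C_{A,\delta}K\rho$. In that range, for fixed $K$, $A$ and $\delta$, the rate is sharp up to constants.*

*Proof.* The first two claims follow from the definition of $\rho$ and Proposition 5.4 at $m=M$. For the last, use the plug-in estimator and (3) if $\nu\ell^2<M$. Otherwise subtract the average of the $\hat b_i(M,\ell)$, computed with $q=\lceil A/(2\delta)\rceil$. The brace in Lemma 3.1 is then at most $3\nu^{-1/2}$. Together with (2), this bounds the error by $CKq/(\ell\sqrt\nu)$. ∎

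For comparison, averaging the reserved rewards of the launched arms has worst-case standard error of order $(N\ell)^{-1/2}$. That method needs a reserve of order $M$ to reach the rate $(NM)^{-1/2}$. Tilting reaches it, up to a logarithm, with a reserve of order $\sqrt M$.

Finally, suppose that the rule uses every unit, as in [1].

**Corollary 6.3.** *Let $M=n$.*

*(a) If $\mathrm{Var}\,M=s^2$, then $\rho\ge(M_0+\nu s^2)^{-1/2}$.*

*(b) If $M=M_1+\mathrm{Poisson}(s^2)$ with an integer $M_1\ge1$ and $s\ge1$, then (A) holds and $\rho\asymp(M_0+\nu s^2)^{-1/2}$.*

*(c) If $M$ is uniform on $\{M_1,\dots,M_1+s-1\}$ with $1\le s\le\sqrt{M_1}$, then (A) holds and*

$$\rho\asymp M_1^{-1/2}\min\big\{1,\ s^{-1}+(M_1/(\nu s^2))^{1/3}\big\}.$$

The computations are in the Appendix. Part (a) answers our opening question. Up to the logarithms in Theorem 2.1, improving on the plug-in rate takes $\nu\gtrsim M_0/s^2$, and the rate $\sqrt{\log L/(NM_0)}$ requires $s^2\gtrsim M_0$. Poisson enrollment supplies variability of exactly this order.

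By part (b) with $M_1=1$, tilting attains that rate up to a factor $\log\nu$. We do not rely on the leave-one-out regret bound in [1]. Its proof treats the leave-one-out terms within an experiment as independent, although dependence between folds can inflate the variance [10].

## 7 Conclusion

Whether a record of experiments can evaluate arbitrary decision rules depends on its sample sizes. With one fixed size and no reserve, it cannot, and the plug-in estimator is asymptotically the best available in the worst case. With a reserve or Poisson variation of order $\sqrt M$, it can do so at nearly the rate of a full independent replication. The quantity $\rho$ describes the designs in between.

The results have three limits. First, the lower bounds are worst-case over rules, and our hard rules are contrived. They exclude a general-purpose correction at fixed size, but not corrections that exploit structure, such as [6]. Second, the design must be known and independent of outcomes, which rules out early stopping. Third, the two sides of Theorem 2.1 differ by logarithmic factors and a factor of $K$. We have not optimized constants or tested the estimator on data.

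## Appendix: Proof of Corollary 6.3

**(a)** Let $M'$ be an independent copy of $M$. Then $\mathbb E\,I(M)\le\mathbb E(M'-M)_+^2=s^2$. Apply Jensen's inequality to $x\mapsto x^{-1/2}$.

**(b)** Let $Z\sim\mathrm{Poisson}(s^2)$, with mass function $\pi$ and tail $\bar\pi(z)=\Pr(Z\ge z)$. Condition (A) holds because $\mathbb E[1/M]\le\min\{1/M_1,1/s^2\}\le2/M_0$. This also gives $\rho\le\sqrt{2/M_0}$. In view of (a), it remains to prove $\rho\le C/(s\sqrt\nu)$.

Put $d=\max\{1,\lfloor s/4\rfloor\}$, so that $s/8\le d\le s$. If $m=M_1+z\ge M_0/16$, then $\lfloor\sqrt m\rfloor\ge d$, and so $I(m)\ge d^2\bar\pi(z+d)$. Define

$$w(z)=\pi(z-d)/\pi(z)\le(z/s^2)^d\le e^{d(z/s^2-1)}.$$

By Hölder's inequality,

$$\sum_z\frac{\pi(z)}{\sqrt{\bar\pi(z+d)}}=\mathbb E\frac{w(Z)}{\sqrt{\bar\pi(Z)}}\le\big(\mathbb E\,w(Z)^3\big)^{1/3}\big(\mathbb E\,\bar\pi(Z)^{-3/4}\big)^{2/3}.$$

With $u=3d/s^2\le3/s$, we have $\mathbb E\,w(Z)^3\le\exp\{s^2(e^u-1-u)\}\le C$. Since $\Pr\{\bar\pi(Z)\le t\}\le t$ for all $t\ge0$, we also have $\mathbb E\,\bar\pi(Z)^{-3/4}\le4$. Sizes $m\ge M_0/16$ therefore contribute at most $C/(s\sqrt\nu)$ to $\rho$. Smaller sizes do too, by (9) and $s^2\le M_0$.

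**(c)** All sizes lie in $[M_1,2M_1]$, so (A) holds. If $m$ lies $d$ below the largest size, then $I(m)=s^{-1}\sum_{j=1}^dj^2\asymp d^3/s$. Put $d_*=(sM_1/\nu)^{1/3}$. Then

$$\rho\asymp\frac1{s\sqrt{M_1}}\sum_{d=0}^{s-1}\big\{1+(d/d_*)^3\big\}^{-1/2}\asymp\frac{\min\{s,\,1+d_*\}}{s\sqrt{M_1}},$$

which is the stated expression. ∎
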